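\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\vw}{\mathbf{w}}
\newcommand{\vtw}{\tilde{\mathbf{w}}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mSig}{\mathbf{\Sigma}}
\newcommand{\defi}{\triangleq}
\newcommand{\nn}{\nonumber}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{A Short Mean-Square Analysis of Adaptive Filters With Logarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the performance results of Sayin, Vanli and Kozat for the least mean logarithmic square (LMLS) and least logarithmic absolute difference (LLAD) algorithms. For both algorithms, the derivative of the error nonlinearity is a quadratic expression in the nonlinearity itself. Hence, after one integration by parts, the two Gaussian moments that govern the learning curves are affine functions of each other, and no special function has to be differentiated. The same integration by parts covers Gaussian and impulsive noise, so the steady-state, tracking, stability and robustness results all come from one scalar recursion. One of the original assumptions turns out to be unnecessary. Two supplements use only the data model: we bound the error of the predicted learning curves, and we show that the LMLS and least mean square (LMS) algorithms have the same global mean-square stability threshold.
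\end{abstract}

\begin{center}
\bfseries EDICS Category: ASP-ANAL, MLR-LEAR
\end{center}

\section{Introduction}
\IEEEPARstart{E}{rror} nonlinearities let an adaptive filter respond differently to small and large errors. The logarithmic cost of Sayin, Vanli and Kozat~\cite{svk} does this without a switching rule. Their LMLS algorithm passes from the least mean fourth (LMF) update to the LMS update as the error grows, and their LLAD algorithm passes from the LMS update to the sign algorithm (SA). The main result of~\cite{svk} is the mean-square analysis of these two filters. It is spread over Sections IV and V and the appendices of that paper, and we collect it in Theorem 1 below.\footnote{Section and assumption numbers of~\cite{svk} refer to the arXiv version.}

The original derivation uses the energy method of~\cite{yousef,ans01,ans03}. It invokes Price's theorem~\cite{price} under a joint Gaussianity assumption and closes the resulting recursion by the Cayley--Hamilton theorem. The recursion involves two moments, $h_G$ and $h_U$. The first is found from tabulated integrals, and the second by differentiating expressions in $\mathrm{erfc}$, $\mathrm{erfi}$ and $\mathrm{Ei}$ with respect to a design parameter. Impulsive noise is then treated separately through double integrals. The later analysis of constrained filters in~\cite{gogineni} refers to the same procedure for the two moments, and we know of no shorter one.

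Several of our tools are standard. Gaussian integration by parts is Stein's identity~\cite{stein}, and the expression of $h_G$ as a mean derivative belongs to the energy method~\cite{ans01}. Conditioning on the weight error is used in~\cite{mathews,bershad}, and passing to the eigenbasis of the input covariance is classical for the LMS algorithm~\cite{feuer}.

Here we combine these tools with one further observation: each of the two nonlinearities satisfies a Riccati equation. This simplifies the analysis in four ways: 1) $h_U$ is read off from $h_G$ by taking the expectation of an algebraic identity; 2) The joint Gaussianity assumption~\cite[Assumption 3]{svk} is dropped; 3) Impulsive noise needs no separate computation; 4) The deviation and tracking formulas, for which~\cite{svk} relies on other works, follow from the same recursion as the rest. The last point also corrects the two printed tracking formulas.

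Section II describes the algorithms and gives the key identities. Theorem 1 is stated in Section III and proved in Sections III and IV. Like the analysis in~\cite{svk}, it rests on modeling assumptions. Section V, which the proof does not use, gives two results that are free of them. Section VI concludes, and the Appendix derives the two classical integrals that~\cite{svk} takes from the literature.\\

\noindent{\bf Notation:} Vectors and matrices are real and set in bold. We write $\|\vv\|_{\mathbf{A}}^2=\vv^T\mathbf{A}\vv$ for any square matrix $\mathbf{A}$, and $\preceq$ for the positive semi-definite order. The variable $z$ is standard normal.

\section{Algorithms With Logarithmic Cost}
We observe $d_t=\vw_{o,t}^T\vx_t+n_t$ with $\vx_t\in\mathbb{R}^p$. The unknown system follows the random walk $\vw_{o,t+1}=\vw_{o,t}+\vq_t$. From a fixed $\vw_0$, the filter runs
\begin{align*}
\vw_{t+1}=\vw_t+\mu\,\vx_tg(e_t),\qquad e_t\defi d_t-\vw_t^T\vx_t,
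\end{align*}
where $\mu>0$ and, for a design parameter $\alpha>0$,
\begin{align*}
g(e)=\frac{\alpha e^3}{1+\alpha e^2}\;\;\mbox{(LMLS)},\quad
g(e)=\frac{\alpha e}{1+\alpha|e|}\;\;\mbox{(LLAD)}.
\end{align*}
Up to a constant factor, $g$ is the derivative of the cost $f-\alpha^{-1}\ln(1+\alpha f)$, with $f=e^2$ and $f=|e|$, respectively.

Let $r\defi\alpha f/(1+\alpha f)$. In both cases $eg=fr$ and $r=\alpha f(1-r)$, so
\begin{align}
r=\alpha(f-eg).\label{eq:r}
\end{align}

\noindent{\it The LMLS Algorithm:} Here $g=er$ and $er'=2r(1-r)$, so $g'=3r-2r^2$. Multiplying~\eqref{eq:r} by $r$ gives $r^2=\alpha(eg-g^2)$. Therefore
\begin{align}
g'=\alpha\left(3e^2-5eg+2g^2\right).\label{eq:ric1}
\end{align}

\noindent{\it The LLAD Algorithm:} Here $|g|=r$ and $g'=\alpha(1-r)^2$, that is,
\begin{align}
g'=\alpha\left(1-2|g|+g^2\right).\label{eq:ric2}
\end{align}

Note that $g'$ is continuous and $0\le g'\le L$, where $L=9/8$ for the LMLS algorithm and $L=\alpha$ for the LLAD algorithm.

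\section{Performance Analysis}
Let $\vtw_t\defi\vw_{o,t}-\vw_t$ and $e_{a,t}\defi\vx_t^T\vtw_t$, so that $e_t=e_{a,t}+n_t$. The excess mean square error (EMSE) is $\zeta_t\defi E[e_{a,t}^2]$ and the mean square deviation (MSD) is $\eta_t\defi E[\|\vtw_t\|^2]$. We work with three assumptions.\\

\noindent{\it Assumption A (data model):} The sequences $\vx_t$, $n_t$ and $\vq_t$ are i.i.d. and mutually independent. The regressor is $N(\mathbf{0},\mR)$, where $\mR$ has eigenvalues $\rho_1,\dots,\rho_p>0$. The noise is $N(0,\sigma_0^2)$ with probability $1-\nu$ and $N(0,\sigma_1^2)$ with probability $\nu$, where $0<\sigma_0\le\sigma_1$ and $0\le\nu<1$. The increment $\vq_t$ has mean zero and covariance $\mQ$.

\smallskip
\noindent{\it Assumption B:} The error $e_{a,t}$ is Gaussian.

\smallskip
\noindent{\it Assumption C:} There is no correlation between $g^2(e_t)$ and $\|\vx_t\|_{\mSig}^2$ for any weight $\mSig\succeq\mathbf{0}$.\\

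The case $\nu=0$ is the Gaussian noise model of~\cite{svk}, and $\nu>0$ is its impulsive noise model. Assumption B follows from \cite[Assumption 2]{svk}, since $e_{a,t}=e_t-n_t$, and is also used in \cite[Section V-B]{svk}. Assumption C is~\cite[Assumption 4]{svk}.

For $e\sim N(0,s)$, we define
\begin{align*}
G(s)\defi E[g'(e)],\qquad U(s)\defi E[g^2(e)].
\end{align*}
Averaging over the two noise components gives
\begin{align}
h_G(\zeta)&\defi(1-\nu)G(\zeta+\sigma_0^2)+\nu G(\zeta+\sigma_1^2),\nn\\
h_U(\zeta)&\defi(1-\nu)U(\zeta+\sigma_0^2)+\nu U(\zeta+\sigma_1^2).\label{eq:h}
\end{align}
The explicit EMSE formulas of~\cite{svk} are stated after replacing $(G,U)$ by limiting forms \cite[Assumptions 5, 6 and Section V-B]{svk}. These are
\begin{align}
&\left(3\alpha s,\;15\alpha^2s^3\right)&&\mbox{LMLS, small errors},\label{eq:f1}\\
&\left(\alpha,\;\alpha^2s\right)&&\mbox{LLAD, small errors},\label{eq:f2}\\
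&\big(\sqrt{2/(\pi s)},\;1\big)&&\mbox{LLAD, large errors}.\label{eq:f3}
\end{align}
We make the same replacements, and discuss their accuracy in Remark 3.2. We write $T\defi\Tr(\mR)$ and $a\defi\alpha\mu T$, and choose coordinates in which $\mR$ is diagonal.\\

\begin{table*}[!t]
\renewcommand{\arraystretch}{1.9}
\caption{Gaussian moments at error variance $s$, where $\lambda=1/(2\alpha s)$ and $\kappa=1/(2\alpha^2s)$.}
\label{tab}
\centering
\begin{tabular}{c|c|c|c}
\hline
Algorithm & $M=E[1/(1+\alpha f)]$ & $G(s)$ & $U(s)$\\
\hline
LMLS & $\sqrt{\pi\lambda}\exp(\lambda)\,\mathrm{erfc}(\sqrt{\lambda})$ & $1-2\lambda(1-M)$ & $s\left(1-2\lambda(\lambda+2)+\lambda(2\lambda+5)M\right)$\\
\hline
LLAD & $\sqrt{\kappa/\pi}\exp(-\kappa)\left(\pi\,\mathrm{erfi}(\sqrt{\kappa})-\mathrm{Ei}(\kappa)\right)$ & $2\alpha\big(\sqrt{\kappa/\pi}-\kappa(1-M)\big)$ & $1-2\kappa+2\sqrt{\kappa/\pi}+2(\kappa-1)M$\\
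\hline
\end{tabular}
\end{table*}

\noindent{\bf Theorem 1:} {\em Under Assumptions A--C, the following hold.

i) (Transient behavior.) For every $\mSig\succeq\mathbf{0}$,
\begin{align}
E\left[\|\vtw_{t+1}\|_{\mSig}^2\right]={}&E\left[\|\vtw_t\|_{\mSig}^2\right]-2\mu h_G(\zeta_t)E\left[\|\vtw_t\|_{\mSig\mR}^2\right]\nn\\
&+\mu^2\Tr(\mSig\mR)h_U(\zeta_t)+\Tr(\mSig\mQ).\label{eq:rec}
\end{align}
In particular, the mean squares $k_{i,t}$ of the coordinates of $\vtw_t$ satisfy
\begin{align}
k_{i,t+1}=\left(1-2\mu\rho_ih_G(\zeta_t)\right)k_{i,t}+\mu^2\rho_ih_U(\zeta_t)+Q_{ii},\label{eq:model}
\end{align}
with $\zeta_t=\sum_i\rho_ik_{i,t}$ and $\eta_t=\sum_ik_{i,t}$. Moreover, $G(s)=E[eg(e)]/s$, and $G$ and $U$ are as in Table~\ref{tab}.

ii) (Steady state.) For $\mQ=\mathbf{0}$, every fixed point of~\eqref{eq:model} has
\begin{align}
\zeta=\frac{\mu T}{2}\,\frac{h_U(\zeta)}{h_G(\zeta)},\qquad\eta=\frac{p}{T}\,\zeta.\label{eq:ss}
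\end{align}
For $\nu=0$, the forms~\eqref{eq:f1} and~\eqref{eq:f2} give
\begin{align}
\zeta_{\mathrm{LMLS}}&=\frac{1-5a\sigma_0^2\pm\sqrt{1-10a\sigma_0^2}}{5a},\nn\\
\zeta_{\mathrm{LLAD}}&=\frac{a\sigma_0^2}{2-a}.\label{eq:emse}
\end{align}

iii) (Tracking.) For $\nu=0$ and any $\mQ$, the same forms, with \eqref{eq:f1} evaluated at $s=\sigma_0^2$, give
\begin{align}
\zeta'_{\mathrm{LMLS}}&=\frac{15a\sigma_0^6+(\alpha\mu)^{-1}\Tr(\mQ)}{6\sigma_0^2},\nn\\
\zeta'_{\mathrm{LLAD}}&=\frac{a\sigma_0^2+(\alpha\mu)^{-1}\Tr(\mQ)}{2-a}.\label{eq:track}
\end{align}

iv) (Stability.) For $\mQ=\mathbf{0}$ and any $\Omega\subset(0,\infty)$, we have $\eta_{t+1}\le\eta_t$ whenever $\zeta_t\in\Omega$, provided that
\begin{align}
\mu\le\frac{2}{T}\inf_{\zeta\in\Omega}\frac{\zeta h_G(\zeta)}{h_U(\zeta)}.\label{eq:stab}
\end{align}
For $\nu=0$ the last ratio equals $\beta(\zeta)\,\zeta/(\zeta+\sigma_0^2)$, where $\beta>1$ for the LMLS algorithm and $\beta=1$ for the LMS algorithm.

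v) (Robustness.) For the LLAD algorithm with $\mQ=\mathbf{0}$, using \eqref{eq:f2} for the ordinary noise and~\eqref{eq:f3} at $s=\sigma_1^2$ for the impulses gives
\begin{align}
\zeta^*_{\mathrm{LLAD}}=\frac{\mu T\left(\nu+\alpha^2(1-\nu)\sigma_0^2\right)}{\alpha(1-\nu)(2-a)+\sqrt{8/\pi}\,\nu/\sigma_1}.\label{eq:imp}
\end{align}}

We prove the five parts in order.

\subsection{Transient Analysis}
Let $\vx\sim N(\mathbf{0},\mR)$, and let $\phi$ be continuously differentiable with a gradient of polynomial growth. Then
\begin{align}
E[\vx\phi(\vx)]=\mR\,E[\nabla\phi(\vx)].\label{eq:stein}
\end{align}
Indeed, the density $\psi$ of $\vx$ satisfies $\vx\psi=-\mR\nabla\psi$, and we integrate by parts.\\

\noindent{\bf Lemma 1:} {\em Let $\xi_t\defi\|\vtw_t\|_{\mR}^2$. Under Assumption A alone,}
\begin{align}
&E\left[\|\vtw_{t+1}\|_{\mSig}^2\,\big|\,\vtw_t\right]=\|\vtw_t\|_{\mSig}^2-2\mu h_G(\xi_t)\|\vtw_t\|_{\mSig\mR}^2\nn\\
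&\qquad\quad+\mu^2E\left[\|\vx_t\|_{\mSig}^2g^2(e_t)\,\big|\,\vtw_t\right]+\Tr(\mSig\mQ).\label{eq:exact}
\end{align}

{\em Proof:} The vector $\vtw_t$ is independent of $(\vx_t,n_t,\vq_t)$. Given $\vtw_t$, the error $e_{a,t}$ is $N(0,\xi_t)$, so $g'(e_t)$ and $g^2(e_t)$ have conditional means $h_G(\xi_t)$ and $h_U(\xi_t)$. Applying~\eqref{eq:stein} with $\vtw_t$ and $n_t$ fixed, and then averaging over $n_t$, we get
\begin{align*}
E[\vx_tg(e_t)\,|\,\vtw_t]=h_G(\xi_t)\mR\vtw_t.
\end{align*}
Expanding the weighted square of $\vtw_{t+1}=\vtw_t-\mu\vx_tg(e_t)+\vq_t$ now gives~\eqref{eq:exact}.\hfill$\square$\\

The same conditioning shows that $E[e_{a,t}^2]=E[\xi_t]$ and $E[e_{a,t}^4]=3E[\xi_t^2]$. Assumption B thus forces $E[\xi_t^2]=E[\xi_t]^2$, so $\xi_t=\zeta_t$ almost surely. Taking the expectation of~\eqref{eq:exact} and using Assumption C yields~\eqref{eq:rec}. Choosing $\mSig$ as the projection onto the $i$th coordinate yields~\eqref{eq:model}.

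It remains to find $G$ and $U$. The scalar case of~\eqref{eq:stein} is $E[eg]=sG$. Let $M\defi E[1/(1+\alpha f)]=1-E[r]$, which is evaluated in the Appendix. The expectation of~\eqref{eq:r} reads
\begin{align*}
1-M=\alpha\left(E[f]-sG\right),
\end{align*}
where $E[f]$ is $s$ or $\sqrt{2s/\pi}$. This gives $G$ in Table~\ref{tab}. The expectations of~\eqref{eq:ric1} and~\eqref{eq:ric2} read
\begin{align*}
G&=\alpha(3s-5sG+2U)&&\mbox{(LMLS)},\\
G&=\alpha(2M-1+U)&&\mbox{(LLAD)}.
\end{align*}
Hence $U=s\left((\lambda+\frac52)G-\frac32\right)$ and $U=1-2M+G/\alpha$, respectively. Inserting $G$ gives the last column of the table and proves part i).\\

\noindent{\bf Remark 3.1:} For $\nu=0$, the entries of Table~\ref{tab} are the functions $h_G$ and $h_U$ of~\cite[Table I]{svk}. The recursion~\eqref{eq:model} is already closed for both white and correlated regressors. To recover the state-space form of~\cite{svk}, multiply~\eqref{eq:model} by $\rho_i^j$ for $0\le j<p$ and sum over $i$. In the last row, use that each $\rho_i$ is a root of the characteristic polynomial of $\mR$.

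\subsection{Steady State Analysis}
At a fixed point of~\eqref{eq:model} with $\mQ=\mathbf{0}$, every $k_i$ equals $\mu h_U/(2h_G)$. This gives both identities in~\eqref{eq:ss}. With~\eqref{eq:f1} and~\eqref{eq:f2}, the first identity becomes
\begin{align*}
2\zeta=5a(\zeta+\sigma_0^2)^2\quad\mbox{and}\quad2\zeta=a(\zeta+\sigma_0^2),
\end{align*}
respectively. The solutions are~\eqref{eq:emse}, which proves part ii).\\

\noindent{\bf Remark 3.2:} Apply $1-my\le(1+y)^{-m}\le1$, with $y=\alpha f$ and $m=1,2$, to $sG=E[eg]$ and $U=E[g^2]$. The ratios of $G$ and $U$ to the forms~\eqref{eq:f1} then lie in $[1-14\alpha s,1]$, and their ratios to the forms~\eqref{eq:f2} lie in $[1-4\alpha\sqrt{s},1]$. The ratios to the forms~\eqref{eq:f3} tend to one as $\alpha\sqrt{s}\to\infty$, by dominated convergence. Since $s\ge\sigma_0^2$, the small-error forms require weak noise as well as a small step size.

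\subsection{Tracking Performance}
Summing~\eqref{eq:model} over $i$ gives
\begin{align}
\eta_{t+1}-\eta_t=-2\mu\zeta_th_G(\zeta_t)+\mu^2Th_U(\zeta_t)+\Tr(\mQ).\label{eq:bal}
\end{align}
We set the left side to zero and divide by $\alpha\mu$. With the stated forms, we obtain
\begin{align*}
6\sigma_0^2\zeta&=15a\sigma_0^6+(\alpha\mu)^{-1}\Tr(\mQ)&&\mbox{(LMLS)},\\
2\zeta&=a(\zeta+\sigma_0^2)+(\alpha\mu)^{-1}\Tr(\mQ)&&\mbox{(LLAD)}.
\end{align*}
This proves part iii).\\

\noindent{\bf Remark 3.3:} The formulas printed in~\cite[Section IV-C]{svk} differ from~\eqref{eq:track} in two places. They have $\mu^{-1}$ in place of $(\alpha\mu)^{-1}$, which agrees with ours at the default value $\alpha=1$. The LMLS formula also has $3a\sigma_0^4$ in place of $15a\sigma_0^6$. That term needs correction, since at $\mQ=\mathbf{0}$ it gives $a\sigma_0^2/2$, whereas the smaller root in~\eqref{eq:emse} is $5a\sigma_0^4/2+O(a^2)$.

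\section{Stability and Robustness}
\subsection{Step-Size Bound for the LMLS Algorithm}
For $\mQ=\mathbf{0}$ and $\zeta_t\in\Omega$, the condition~\eqref{eq:stab} makes the right side of~\eqref{eq:bal} nonpositive. For $\nu=0$ and $s=\zeta+\sigma_0^2$, we have $h_G/h_U=\beta/s$ with $\beta=E[eg]/E[g^2]$. The LMS algorithm has $g=e$, so $\beta=1$. The LMLS algorithm has $g^2=r\,eg<eg$ for $e\ne0$, so $\beta>1$. This proves part iv).

\subsection{The LLAD Algorithm in Impulsive Noise}
We proved~\eqref{eq:ss} for every $\nu$. With the stated forms,~\eqref{eq:h} reads
\begin{align*}
h_G&=(1-\nu)\alpha+\nu\sqrt{2/\pi}/\sigma_1,\\
h_U&=(1-\nu)\alpha^2(\zeta+\sigma_0^2)+\nu.
\end{align*}
The equation $2\zeta h_G=\mu Th_U$ is then linear in $\zeta$, and its solution is~\eqref{eq:imp}. This completes the proof of Theorem 1.\hfill$\square$\\

\noindent{\bf Remark 4.1:} If only the term $2\alpha(1-\nu)$ is kept in its denominator,~\eqref{eq:imp} becomes $\frac{\mu T}{2}\big(\frac{\nu}{\alpha(1-\nu)}+\alpha\sigma_0^2\big)$. For $\nu>0$, this is smallest when the two summands are equal. We thus recover the design rule $\alpha=\sqrt{\nu/(1-\nu)}/\sigma_0$ of~\cite{svk}.

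\section{Results Under the Data Model Alone}
Assumptions B and C are idealizations, both here and in~\cite{svk}. To see what they leave out, fix $\vtw_t=\vv$ and drop the time index. Applying~\eqref{eq:stein} to each coordinate of $\mSig\vx\,g^2(e)$ gives
\begin{align}
E\left[\|\vx\|_{\mSig}^2g^2(e)\right]={}&\Tr(\mSig\mR)h_U(\|\vv\|_{\mR}^2)\nn\\
&+2E\left[(\vv^T\mR\mSig\vx)\,g(e)g'(e)\right].\label{eq:rem}
\end{align}
Within a noise component in which $e$ has variance $s$, we have $E[\vx|e]=\mR\vv e/s$. The last term is then $2\|\mR\vv\|_{\mSig}^2E[egg']/s$, which is positive for $\mSig=\mI$ and $\vv\ne\mathbf{0}$. So Assumptions B and C cannot both hold exactly unless $\vtw_t=\mathbf{0}$. They should be read as two rules, namely to replace $\xi_t$ by its mean and to drop the last term of~\eqref{eq:rem}. Theorem 1 describes the resulting model~\eqref{eq:model}.

In this section we treat the actual filter, using only Assumption A with $\mQ=\mathbf{0}$.

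\subsection{Accuracy of the Learning Curves}
Deterministic limits for a much wider class of stochastic gradient methods are established in~\cite{cpps}. In our case a direct argument suffices. Let $k_{i,t}$, $\zeta_t$ and $\eta_t$ now denote the solution of~\eqref{eq:model} started from the squared coordinates of $\vtw_0$. We scale the data so that $\mR\preceq\mI$.\\

\noindent{\bf Proposition 1:} {\em Suppose that $2\mu L\le1$ and that $\mu T$, $\mu t$ and $\|\vtw_0\|^2$ are at most $K$. Then, for both algorithms,
\begin{align*}
E\left[(\xi_t-\zeta_t)^2\right]+E\left[(\|\vtw_t\|^2-\eta_t)^2\right]\le C\mu,
\end{align*}
where $C$ depends only on $K$, $\alpha$ and the noise distribution. In particular, it does not depend on the filter length.}

{\em Proof:} We let $C$ change from line to line. We have $0\le G\le L$ and $U(s)\le L^2s$, and also
\begin{align*}
|G'(s)|&=\left|E[(z^2-1)g'(\sqrt{s}z)]\right|/(2s)\le L/s,\\
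|U'(s)|&=\left|E[z\,g(\sqrt{s}z)g'(\sqrt{s}z)]\right|/\sqrt{s}\le L^2.
\end{align*}
Thus $h_G$ and $h_U$ are Lipschitz on $[0,\infty)$. Since $2\mu L\le1$, the $k_{i,j}$ are nonnegative. By~\eqref{eq:bal}, $\eta_{j+1}\le\eta_j+\mu KL^2(\eta_j+\sigma_1^2)$, so $\eta_j\le C$ for $j\le t$.

For diagonal $\mSig$ with $\mathbf{0}\preceq\mSig\preceq\mI$, let
\begin{align*}
D_j(\mSig)&\defi\|\vtw_j\|_{\mSig}^2-\textstyle\sum_i\Sigma_{ii}k_{i,j},\\
\delta_j&\defi\textstyle\sup_{\mSig}E[D_j(\mSig)^2]^{1/2}.
\end{align*}
This class of weights contains $\mI$ and $\mR$, and it is closed under multiplication by $\mR$. We have $\delta_0=0$, and $Y_j\defi1+\|\vtw_j\|^2$ has root mean square at most $C+\delta_j$.

We subtract~\eqref{eq:model}, weighted by $\Sigma_{ii}$ and summed over $i$, from~\eqref{eq:exact}. By the Cauchy--Schwarz inequality, the last term of~\eqref{eq:rem} is at most $CY_j$ in magnitude. The Lipschitz bounds and $\mu T\le K$ then show that the conditional mean of $D_{j+1}(\mSig)-D_j(\mSig)$ given the past has magnitude at most
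\begin{align*}
C\mu\left(|D_j(\mSig\mR)|+|D_j(\mR)|\right)+C\mu^2Y_j.
\end{align*}
Up to a deterministic term, this increment equals
\begin{align*}
-2\mu g(e_j)\vx_j^T\mSig\vtw_j+\mu^2\|\vx_j\|_{\mSig}^2g^2(e_j).
\end{align*}
We have $|g(e)|\le L|e|$, and $E[\|\vx_j\|^8]\le105T^4$ by Minkowski's inequality. So, again by Cauchy--Schwarz, the conditional variance is at most $C(\mu^2+\mu^4T^2)Y_j^2\le C\mu^2Y_j^2$. The centered increments are orthogonal, and summing over $j<t$ gives
\begin{align*}
\delta_t\le C\mu\sum_{j<t}(\delta_j+\mu)+C\mu\Big(\sum_{j<t}(1+\delta_j)^2\Big)^{1/2}.
\end{align*}
Squaring and using $\mu t\le K$, we get $\delta_t^2\le C\mu+C\mu\sum_{j<t}\delta_j^2$. The same holds at all earlier times, so induction yields $\delta_t^2\le C\mu(1+C\mu)^t\le C\mu\exp(CK)$.\hfill$\square$

\subsection{Exact Stability Threshold of the LMLS Algorithm}
Let $\gamma\defi\sum_i\mu\rho_i/(1-\mu\rho_i)$ if all $\mu\rho_i<1$, and $\gamma\defi\infty$ otherwise. The classical mean-square stability condition for the LMS algorithm is $\gamma<2$~\cite{feuer}.\\

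\noindent{\bf Proposition 2:} {\em If $\gamma<2$, the MSD of the LMLS algorithm is bounded in $t$ for every $\vw_0$. If $\gamma>2$, it grows exponentially for some $\vw_0$.}

{\em Proof:} We write the update as
\begin{align}
\vtw_{t+1}=(\mI-\mu\vx_t\vx_t^T)\vtw_t-\mu\vx_t\left(n_t+g(e_t)-e_t\right).\label{eq:pert}
\end{align}
Since $|g(e)-e|=|e|/(1+\alpha e^2)\le1/(2\sqrt{\alpha})$, the last term is at most $c\defi\mu\sqrt{\Tr(\mSig\mR)}\left(\sigma_1+1/(2\sqrt{\alpha})\right)$ in the seminorm $E[\|\cdot\|_{\mSig}^2]^{1/2}$. For diagonal $\mSig\succeq\mathbf{0}$, the computations~\eqref{eq:exact} and~\eqref{eq:rem} with $g(e)=e$ and no noise give $E[\|(\mI-\mu\vx\vx^T)\vv\|_{\mSig}^2]=\|\vv\|_{\mSig'}^2$, where
\begin{align*}
\mSig'=\mSig-2\mu\mSig\mR(\mI-\mu\mR)+\mu^2\Tr(\mSig\mR)\mR.
\end{align*}
If $\gamma<\infty$, we take $\mSig=(\mI-\mu\mR)^{-1}$, for which $\mSig'=\mSig-\mu(2-\gamma)\mR$. If some $\mu\rho_i\ge1$, we take the projection onto the $i$th coordinate, for which $\mSig'\succeq(1-2\mu\rho_i+3\mu^2\rho_i^2)\mSig\succeq2\mSig$.

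Let $N_t\defi E[\|\vtw_t\|_{\mSig}^2]^{1/2}$. If $\gamma<2$, then $\mSig'\preceq\theta^2\mSig$ for some $0<\theta<1$. The triangle inequality in~\eqref{eq:pert} gives $N_{t+1}\le\theta N_t+c$, so $N_t$ is bounded. If $\gamma>2$, then $\mSig'\succeq\theta^2\mSig$ for some $\theta>1$, and $N_{t+1}\ge\theta N_t-c$. Hence $N_t$ grows exponentially whenever $N_0>c/(\theta-1)$.\hfill$\square$\\

\noindent{\bf Remark 5.1:} Proposition 2 confirms, with no approximation, the claim of~\cite{svk} that the LMLS algorithm retains the stability of the LMS algorithm. It also shows that the gain $\beta>1$ in Theorem 1 does not raise the threshold when all initial weights are allowed.

\section{Concluding Remarks}
The mean-square analysis of the LMLS and LLAD algorithms reduces to Gaussian integration by parts and the three identities~\eqref{eq:r}--\eqref{eq:ric2}. These give the recursion~\eqref{eq:model} with explicit coefficients, for Gaussian and impulsive noise alike. Each remaining result of Theorem 1 then takes a few lines. As in~\cite{svk}, the steady-state and tracking formulas describe fixed points of this model. For the actual filter, we proved that the stationary-system model is accurate over time spans of order $1/\mu$, and we located the LMLS stability threshold.

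\appendix[Evaluation of $M$]
Both integrals are classical. The second is the Goodwin--Staton integral~\cite{goodwin}.

{\em The LMLS algorithm:} The variable $u=\sqrt{\alpha}\,e$ has density $\sqrt{\lambda/\pi}\exp(-\lambda u^2)$. Writing $\exp(-\lambda b)/b=\int_\lambda^\infty\exp(-yb)\,dy$ with $b=1+u^2$, and integrating over $u$ first, we get
\begin{align*}
\exp(-\lambda)M=\sqrt{\lambda}\int_\lambda^\infty\frac{\exp(-y)}{\sqrt{y}}\,dy=\sqrt{\pi\lambda}\,\mathrm{erfc}(\sqrt{\lambda}).
\end{align*}

{\em The LLAD algorithm:} Let $u=\alpha|e|$ and $b=1-u^2$. Since $1/(1+u)=(1-u)/b$,
\begin{align*}
\sqrt{\frac{\pi}{\kappa}}\exp(\kappa)M={}&\int_0^\infty\frac{2(\exp(\kappa b)-1)}{b}\,du+\int_0^\infty\frac{2\,du}{b}\\
&-\int_0^\infty\frac{2u\exp(\kappa b)}{b}\,du,
\end{align*}
where the last two integrals are principal values at $u=1$. Writing $(\exp(\kappa b)-1)/b=\int_0^\kappa\exp(yb)\,dy$ turns the first integral into $\int_0^\kappa\exp(y)\sqrt{\pi/y}\,dy=\pi\,\mathrm{erfi}(\sqrt{\kappa})$. The second vanishes, since its antiderivative is $\ln|(1+u)/(1-u)|$. The substitution $y=\kappa b$ turns the third into the principal value of $\int_{-\infty}^\kappa\exp(y)\,dy/y$, which is $\mathrm{Ei}(\kappa)$.

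\end{document}
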